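# REGULARITY OF OPTIMAL TRAJECTORIES AND COSTATES UNDER TIME-VARYING CONVEX STATE CONSTRAINTS WITH POSSIBLY EMPTY INTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine problems on $[S,T]$ with a convex, Lipschitz time-varying control set and a cost integrand that is convex and of power growth in the control. A smooth output of the state must stay in a closed convex set $A(t)\subset\mathbb R^r$, which is assumed only to be $k$-Lipschitz in the Hausdorff metric. The sets $A(t)$ may have empty interior and changing dimension, so normal measure multipliers need not exist. Assuming that the output can be moved in every direction faster than $A$ moves, we prove that minimizers with a free right endpoint satisfy a normal Maximum Principle, with costate and control bounded on $[S',T]$ for every $S'>S$. For minimizers of $\int|\dot x|^2$ subject to $x(t)\in A(t)$ and fixed endpoints, the speed exceeds that of the chord by at most $ck\,(r+\log((T-S)/d))^{1/2}$, where $d$ is the distance to the nearer end-time and $c$ is absolute. Both terms under the root are needed, and interior Lipschitz regularity fails in infinite dimensions. When the cost is also strongly convex in the control and $A$ satisfies a one-sided second order condition, the control is locally Hölder continuous with index $1/2$.

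**Key Words.** Optimal control, state constraints, Lipschitz multifunctions, normality, Lipschitz trajectories.

**AMS Subject Classification.** Primary: 49N60, 49K15. Secondary: 49J40, 49J53.

## 1 Introduction

The subject of this paper is the problem

$$
(\mathcal P)\quad\left\{\begin{array}{l}
\text{Minimize } g(x(T))+\int_S^T L(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and } u\in L^1([S,T];\mathbb R^m)\text{ satisfying}\\
\dot x(t)=f(t,x(t))+G(t,x(t))u(t)\quad\text{a.e.},\\
h(t,x(t))\in A(t)\quad\text{for all }t\in[S,T],\\
u(t)\in U(t)\quad\text{a.e.},\\
(x(S),x(T))\in C.
\end{array}\right.
$$

The output map $h$ takes values in $\mathbb R^r$, and $A(t)\subset\mathbb R^r$, $U(t)\subset\mathbb R^m$ are closed convex sets. By a *process* we mean a pair $(x,u)$ that meets the constraints and has integrable running cost. A *minimizer* is a process of least cost. We fix a process $(\bar x,\bar u)$ and write $\bar y(t)=h(t,\bar x(t))$.

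For smooth inequality constraints, that is, for $A(t)=(-\infty,0]^r$, Lipschitz continuity of optimal controls was proved by Hager [11] and Malanowski [15] under a linear independence condition. Galbraith and Vinter [10] weakened this to positive linear independence. Shvartsman and Vinter [19] then asked what survives when the *control* set is known only to be Lipschitz continuous in the Hausdorff metric. They showed that the optimal control need not be Lipschitz. They proved Hölder continuity with index $1/2$ for one state constraint, and a weaker "lower Hölder" property for several. See also [4], [8].

We put the same question to the *state* constraint. Since $A(t)$ may be a single moving point, the most one can hope for is an affirmative answer to the following.

*If $A$ is convex-valued and Lipschitz continuous, is the optimal trajectory Lipschitz continuous, and is there a bounded costate?*

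Three familiar methods give results of this kind, and none applies here. Scalar obstacle problems are treated by comparison [13], which needs an order. Autonomous problems are treated by reparametrizing time (see [7] and [20, Ch. 11]), which does not respect a moving constraint. Finally, one can use a normal Maximum Principle with measure multipliers. The normality theorems of [3], [9], [12], [17], [20] rest on inward pointing or interiority conditions, as do the estimates for Lipschitz moving sets in [2]. These conditions exclude, for instance, a corridor that closes to a waypoint, or a polygon that rotates and collapses to a segment. They also give bounds that deteriorate as the set becomes thin.

We show that the answer is affirmative inside the time interval, with no assumption on the shape of the convex sets $A(t)$. What we require is a controllability condition, (H4) below, in which $A$ appears only through its Lipschitz constant.

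- Theorem 3.1 gives local boundedness of the costate and control of normal extremals. It also gives normality of minimizers when the right endpoint is free, and in the calculus of variations. The multiplier need not have bounded variation.
- Theorem 4.1 gives a bound for the integrand $|\dot x|^2$ that is sharp in the dimension and in the distance to the end-times. The control can be unbounded at a fixed endpoint, even in the plane. In Hilbert space it can be unbounded at an interior time.
- Theorem 3.2 gives continuity of the control for strongly convex costs, under a second order condition on $A$. As a by-product, "lower Hölder" can be replaced by "Hölder" in [19, Theorem 4.3(A)].

The Hilbert space example shows that a proof must use finite dimensionality. We examine the multiplier on shrinking intervals around a given time. Convexity forces it, each time it grows substantially, to point in a direction almost orthogonal to certain directions found at all coarser scales. In $\mathbb R^r$ this can happen only $O(r)$ times. The count uses a determinant argument borrowed from the theory of linear bandits (see [18]). To our knowledge, its use in regularity theory is new.

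As to notation, $|\cdot|$ is the Euclidean norm and $\mathbb B$ the closed unit ball. For an interval $I$, $|I|$ is its length and $v_I$ is the mean of a function $v$ over $I$. We write $h_t$ and $h_x$ for the partial derivatives of $h$. The letters $K$ and $c$ denote constants that may change from line to line.

## 2 Multipliers and Normality

If $h_x$ is onto and $A(t_0)$ has empty interior for even one $t_0$, the classical Maximum Principle for the constraint $\operatorname{dist}(h(t,x),A(t))\le0$ says nothing. Two opposite normals cancel, so a unit mass at $t_0$, with zero costate and zero cost multiplier, satisfies it along every process.

We therefore use Gamkrelidze's form of the conditions (see [1]) and express complementary slackness weakly. Put

$$F(t,x,u)=h_t(t,x)+h_x(t,x)\big(f(t,x)+G(t,x)u\big),$$

which is the velocity of the output, and

$$\mathcal H_\lambda(t,x,p,\nu,u)=\langle p,f(t,x)+G(t,x)u\rangle+\langle\nu,F(t,x,u)\rangle-\lambda L(t,x,u).$$

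Call $w\in W^{1,1}([S,T];\mathbb R^r)$ an *admissible variation* if $\bar y(t)+w(t)\in A(t)$ for all $t$ and $|\dot w|\le K(1+|\bar u|)$ a.e. for some $K$.

**Definition 2.1** The process $(\bar x,\bar u)$ is a *normal extremal* if there are $p\in W^{1,1}([S,T];\mathbb R^n)$ and a measurable $\nu:[S,T]\to\mathbb R^r$, with $(1+|\bar u|)\nu\in L^1$, such that

$$-\dot p(t)=\nabla_x\mathcal H_1(t,\bar x(t),p(t),\nu(t),\bar u(t))\quad\text{a.e.},\tag{2.1}$$

$$\bar u(t)\text{ maximizes }\mathcal H_1(t,\bar x(t),p(t),\nu(t),\cdot)\text{ over }U(t)\quad\text{a.e.},\tag{2.2}$$

$$\int_S^T\langle\nu,\dot w\rangle\,dt\ge0\quad\text{for all admissible variations with }w(S)=w(T)=0.\tag{2.3}$$

The *costate* is $q=p+h_x^T\nu$.

When $\nu$ has bounded variation, (2.3) expresses that $d\nu$ is normal to $A(t)$ at $\bar y(t)$. In particular, a classical normal extremal for $A=(-\infty,0]^r$, with measures $\mu_j$, satisfies the definition with $\nu_j(t)=\mu_j([S,t))$.

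The extra generality is needed. For $\dot x=u$, $h=x$, $L=u^2/2$ and $A(t)=\{a(t)\}$, the costate is $\dot a$, which can be any bounded measurable function.

## 3 Conditions for Boundedness and Continuity of Optimal Controls

Let $\Omega=\{(t,x):t\in[S,T],\ |x-\bar x(t)|\le\bar\varepsilon\}$ for some $\bar\varepsilon>0$.

**(H1)** $f$, $G$, $g$ and $L$ are of class $C^1$, and $h$ is of class $C^2$.

**(H2)** $L$ is convex in $u$. There are $\beta>1$ and $M>0$ such that, for $(t,x)\in\Omega$ and $u\in U(t)$,
$$M^{-1}|u|^\beta-M\le L(t,x,u)\le M(1+|u|^\beta),\qquad|\nabla_xL(t,x,u)|\le M(1+|u|^\beta).$$

**(H3)** $A$ and $U$ have nonempty closed convex values and are Lipschitz continuous in the Hausdorff metric. We denote by $k>0$ a Lipschitz constant of $A$.

**(H4)** There are $\delta,M'>0$ such that, for $(t,x)\in\Omega$ and $u\in U(t)$,
$$\big(k+\delta(1+|u|)\big)\mathbb B\subset\{F(t,x,v):v\in U(t),\ |v|\le M'(1+|u|)\}.$$

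Hypothesis (H4) holds in two basic cases:

- $U(t)=\mathbb R^m$ and $h_xG$ has rank $r$ on $\Omega$. There is then no restriction on $k$.
- $U$ is bounded and $F(t,x,U(t))\supset k'\mathbb B$ on $\Omega$ for some $k'>k$. The growth conditions in (H2) are then automatic, and $L=0$ is allowed.

Thus (H4) confines us to first order constraints, and it asks more of the dynamics than an inward pointing condition does. In return, $A(t)$ may be cut out by any number of inequalities, with arbitrary dependence among their normals.

**Theorem 3.1** *Assume (H1)–(H4).*

*(A) If $(\bar x,\bar u)$ is a normal extremal, then $\nu$, $q$ and $\bar u$ are essentially bounded on compact subintervals of $(S,T)$. In particular, $\bar x$ is locally Lipschitz continuous on $(S,T)$.*

*(B) If $C=C_0\times\mathbb R^n$ and $(\bar x,\bar u)$ is a minimizer, then it is a normal extremal. The multipliers can be chosen so that $-p(T)=\nabla g(\bar x(T))$, (2.3) holds without the restriction $w(T)=0$, and $\nu$, $q$, $\bar u$ are essentially bounded on $[S',T]$ for every $S'>S$.*

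*(C) If the dynamics are $\dot x=u$, with $h(t,x)=x$ and $U(t)=\mathbb R^n$, and $(\bar x,\bar u)$ is a minimizer, then it is a normal extremal, whatever the set $C$.*

The theorem also bears on control constraints. Suppose a control $v(t)\in V(t)$, with $V$ as in (H3), enters $C^1$ dynamics and a $C^1$ cost, the right endpoint is free, and the cost contains a further term $\varepsilon\int|\dot v|^2$. Treat $v$ as the output and $\dot v$ as the control. By (B), optimal $v$ are locally Lipschitz on $(S,T]$. So any rate penalty rules out interior square root singularities of the kind exhibited in [19, Example 4.1].

For continuity of $\bar u$ we add two hypotheses.

**(H5)** $L$ is of class $C^2$ and $\nabla^2_{uu}L\ge\sigma\,\mathrm{Id}$ on $\Omega\times\mathbb R^m$ for some $\sigma>0$.

**(H6)** There is $k_1$ such that $\tfrac12(A(s)+A(t))\subset A(\tfrac{s+t}2)+k_1(t-s)^2\mathbb B$ for all $s,t$.

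No interior is needed for (H6). It holds if $A$ is constant or has convex graph. By Hoffman's error bound, it also holds for nonempty polyhedra with fixed normals and $C^{1,1}$ right-hand sides.

**Theorem 3.2** *Assume (H1), (H3), (H5) and (H6). Let $(\bar x,\bar u)$ be a normal extremal and $J\subset[S,T]$ a compact interval on which $\nu$ is essentially bounded. (Under (H2) and (H4), any compact $J\subset(S,T)$ qualifies.) Then, after changes on a null set:*

*(i) $\bar u$ is Hölder continuous on $J$ with index $1/2$;*

*(ii) if $U(t)=\mathbb R^m$ and $h_xG$ has rank $r$ along $\bar x$, then $\bar u$ and $\nu$ are Lipschitz continuous on $J$.*

## 4 Sharp Bounds for a Quadratic Cost

How do the bounds depend on the dimension, and what happens at the end-times? We answer both questions for the problem

$$(\mathcal Q)\qquad\text{Minimize }\int_S^T|\dot x|^2dt\ \text{ over }x\in W^{1,2}\text{ with }x(t)\in A(t)\text{ for all }t\text{ and }x(S),x(T)\text{ given}.$$

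**Theorem 4.1** *Let $A$ be $k$-Lipschitz with nonempty closed convex values in $\mathbb R^r$, and let $\bar x$ solve $(\mathcal Q)$. There is an absolute constant $c$ such that, for a.e. $t$,*

$$|\dot{\bar x}(t)|\le\frac{|\bar x(T)-\bar x(S)|}{T-S}+c\,k\left(r+\log\frac{T-S}{\min\{t-S,\,T-t\}}\right)^{1/2}.$$

The next two examples show that neither term under the root can be reduced in order.

**Example 4.2 (the dimension).** Take $[S,T]=[-1,1]$ and $a_j=2^{-j}$. For $t\ge0$ put

$$A_j(t)=\big[\min\{a_j,\max\{-a_j,\,4t-3a_j\}\},\ a_j\big],\qquad A_j(-t)=-A_j(t).$$

The interval $A_j(t)$ moves only while $a_j/2<|t|<a_j$. These periods are disjoint, so $A=A_1\times\dots\times A_r$ is $4$-Lipschitz.

The $j$th coordinate must equal $\pm a_j$ for $\pm t\ge a_j$. In between, $x_j(t)=t$ is feasible, hence optimal. So $|\dot{\bar x}|=\sqrt r$ near $t=0$, while the chord has speed less than $1$. The infinite product, taken in $\ell^2$, gives a minimizer whose speed is unbounded near $t=0$.

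**Example 4.3 (the end-times).** Take $r=2$, $[S,T]=[0,1]$ and $t_j=2^{-j}$. Let $\bar x=(\bar x_1,\bar x_2)$ start at $0$ and have velocity

$$v_j=\big(\sqrt j,\ (-1)^j/2\big)\quad\text{on }(t_j,t_{j-1}),\ j\ge1.$$

Let $\alpha$ and $s$ be the piecewise linear functions on $(0,1]$ with $\alpha(t_j)=\sqrt{j+1}-\sqrt j$ and $s(t_j)=(-1)^j$ for $j\ge0$. On $(t_j,t_{j-1})$ we have

$$\alpha\le c/\sqrt j,\qquad|\dot\alpha|\le c\alpha/t,\qquad|\dot s|\le c/t,\qquad0\le\bar x_1\le ct\sqrt j.$$

Hence $\alpha\bar x_1\le K_1t$ for some $K_1$, and $Y=\bar x_2-s\alpha\bar x_1$, with $Y(0)=0$, is Lipschitz.

Put $R(t,\xi)=\min\{\alpha(t)\xi,K_1t\}$ and $R(0,\xi)=0$. This function is concave in $\xi\ge0$. It is Lipschitz in $t$, uniformly in $\xi$, because $|\dot\alpha|\xi\le cK_1$ wherever $\alpha\xi\le K_1t$. The convex polygons

$$A(t)=\{(\xi_1,\xi_2):0\le\xi_1\le\bar x_1(1),\ |\xi_2-Y(t)|\le R(t,\xi_1)\}$$

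therefore form a Lipschitz multifunction, and $\bar x(t)\in A(t)$.

On $A(t_j)$ we have $(-1)^j(\xi_2-Y(t_j))\le\alpha(t_j)\xi_1$, with equality at $\bar x(t_j)$. So $v_j-v_{j+1}=(-\alpha(t_j),(-1)^j)$ is an outward normal there. If $\bar x+w$ is a feasible arc with the same endpoints, then

$$\int_{t_N}^1\langle\dot{\bar x},\dot w\rangle\,dt=-\sum_{j=1}^{N-1}\langle v_j-v_{j+1},w(t_j)\rangle-\langle v_N,w(t_N)\rangle\ge-|v_N|\,t_N^{1/2}\|\dot w\|_{L^2}.$$

The right side tends to $0$, so $\bar x$ solves $(\mathcal Q)$. Its speed is at least $\sqrt{\log_2(1/t)}$.

The same arc is optimal with a free right endpoint and $g(x)=-2\langle v_1,x\rangle$. Thus one cannot take $S'=S$ in Theorem 3.1(B).

**Example 4.4 (the hypotheses).** Take $L=u^2$ and $h=x\in\mathbb R$ on $[-1,1]$.

(a) Hypothesis (H4) cannot be omitted. If $\dot x=tu$ and $A(t)=\{|t|^{7/4}\}$, the only process has $u=\frac74|t|^{-1/4}$.

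(b) Convexity of $A(t)$ cannot be omitted. Let $\dot x=u$, $x(\pm1)=\pm1$ and $t_j=2^{-j}$ for $j\ge1$. Form $A(t)$ by deleting from $\mathbb R$ the intervals $|\xi-t_j^{3/4}|<\varepsilon_j|t-t_j|$, with $\varepsilon_j\in(0,\frac12]$ so small that their closures are disjoint. Then $A$ is Lipschitz and $\operatorname{sgn}(t)|t|^{3/4}$ is feasible. Every feasible arc crosses the level $t_j^{3/4}$ at time $t_j$, so none is Lipschitz near $0$.

## 5 Preliminary Analysis

The first lemma is classical; compare [16].

**Lemma 5.1** *Let $A$ be $k$-Lipschitz with nonempty closed values in $\mathbb R^r$. For $b\in[S,T]$ and $\xi\in A(b)$ there is a $k$-Lipschitz selection $z$ of $A$ with $z(b)=\xi$.*

**Proof.** On a grid containing $b$, pass from each node to the next, in both directions, by taking a nearest point of the next set. The interpolants are $k$-Lipschitz. Refine the grid and apply the Arzelà–Ascoli theorem. $\square$

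Next we show that a large multiplier makes the output move in its own direction faster than the constraint set moves.

**Lemma 5.2** *Assume (H1)–(H4). There are $\varepsilon_0,K_0>0$ with the following property. Let $\lambda\in\{0,1\}$, $(t,x)\in\Omega$ and $u\in U(t)$, and suppose that*
$$\mathcal H_\lambda(t,x,p,\nu,u)\ge\mathcal H_\lambda(t,x,p,\nu,v)-\lambda|u-v|\quad\text{for all }v\in U(t).$$
*Then*
$$\langle\nu,F(t,x,u)\rangle-k|\nu|\ge(1+|u|)\big(\varepsilon_0|\nu|-K_0(\lambda+|p|)\big).$$

**Proof.** We may assume $\nu\neq0$. Write $\omega=1+|u|$, and let $X$ be the left side of the asserted inequality. By (H4) there is $v\in U(t)$ with $|v|\le M'\omega$ and $F(t,x,v)=(k+\delta\omega)\nu/|\nu|$. Comparison with $v$ gives

$$X\ge\delta\omega|\nu|-K(\lambda+|p|)\omega-\lambda K_1\omega^\beta.$$

The element of least norm of $U(t)$ is bounded in $t$. Applying (H4) to it, we find a uniformly bounded $v\in U(t)$ with $F(t,x,v)=k\nu/|\nu|$. Comparison with this $v$, and the lower bound on $L$, give

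$$X\ge\lambda c_1\omega^\beta-K(\lambda+|p|)\omega$$

for some $c_1>0$. Take the convex combination of the two inequalities that cancels $\omega^\beta$. $\square$

The dimension enters through the following version of the "elliptical potential" argument; compare the bound on the eluder dimension of linear classes in [18].

**Lemma 5.3** *Let $\xi_1,\dots,\xi_N,e_1,\dots,e_N$ lie in the unit ball of $\mathbb R^r$. Suppose that, for every $i$,*
$$\langle\xi_i,e_i\rangle\ge\gamma>0\qquad\text{and}\qquad\sum_{l>i}\langle\xi_l,e_i\rangle^2\le\Gamma.$$
*Then $N\le c(\gamma,\Gamma)\,r$.*

**Proof.** Put $V_i=\mathrm{Id}+\sum_{l>i}\xi_l\xi_l^T$. By the Cauchy–Schwarz inequality,

$$\gamma^2\le\langle V_i^{-1}\xi_i,\xi_i\rangle\langle V_ie_i,e_i\rangle\le(1+\Gamma)\langle V_i^{-1}\xi_i,\xi_i\rangle.$$

Also $\det V_{i-1}=(1+\langle V_i^{-1}\xi_i,\xi_i\rangle)\det V_i$ and $\operatorname{tr}V_0\le r+N$. Hence

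$$\Big(1+\frac{\gamma^2}{1+\Gamma}\Big)^N\le\det V_0\le\Big(1+\frac Nr\Big)^r.$$

Taking $r$th roots bounds $N/r$. $\square$

The main step turns an integral bound on the multiplier into a pointwise one.

**Lemma 5.4** *Let $J=[S,T_1]$, let $\omega\in L^1(J)$ with $\omega\ge1$, and let $\omega\nu\in L^1(J;\mathbb R^r)$. Let $\varepsilon_0,K,P>0$. Suppose that for each $b\in J$ there is $w_b\in W^{1,1}(J;\mathbb R^r)$ with*

$$w_b(b)=0,\qquad|\dot w_b|\le K\omega,\qquad\frac d{dt}\langle\nu,w_b\rangle\le\omega\,(P-\varepsilon_0|\nu|),\tag{5.1}$$

*the last inequality holding in the sense of distributions. Put $\Lambda=\int_J\omega(|\nu|+P)\,dt$. There are $c,\varepsilon>0$, depending only on $\varepsilon_0$ and $K$, such that*

$$|\nu(t)|\le\frac{c^{\,r}\Lambda}{\min\{t-S,\,T_1-t\}}\quad\text{for a.e. }t\in J,\tag{5.2}$$

$$\int_S^t\omega|\nu|\le2\Lambda\Big(\frac1{|J|}\int_S^t\omega\Big)^{\varepsilon}\quad\text{for all }t\in J.\tag{5.3}$$

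**Proof.** *Step 1: reduction.* The last condition in (5.1) says that $\langle\nu,w_b\rangle-\int_S^t\omega(P-\varepsilon_0|\nu|)$ agrees a.e. with a nonincreasing function. This property is preserved by the change of time $t\mapsto\int_S^t\omega$, which also preserves null sets and does not shorten intervals. So we may assume $\omega=1$.

Now replace $\nu$ by $(\nu,2P)$ and $w_b(t)$ by $(w_b(t),b-t)/(K+1)$, both with values in $\mathbb R^{r+1}$. Then $w_b$ is $1$-Lipschitz, $\nu$ does not vanish, and $\int_J|\nu|\le2\Lambda$. The function $\Phi_b=\langle\nu,w_b\rangle$ satisfies

$$\Phi_b'\le-\varepsilon|\nu|,\qquad\varepsilon=\frac{\min\{\varepsilon_0,1/2\}}{K+1}.$$

*Step 2: consequences of monotonicity.* The function $\Phi_b$ is essentially nonincreasing, and $|\Phi_b(t)|/|t-b|\le|\nu(t)|$ is integrable. Its essential one-sided limits at $b$ must therefore vanish. Hence, for a.e. $t$,

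$$\Phi_b(t)\ge\varepsilon\int_t^b|\nu|\quad(t<b),\qquad-\Phi_b(t)\ge\varepsilon\int_b^t|\nu|\quad(t>b).\tag{5.4}$$

The second inequality gives $(t-b)|\nu(t)|\ge\varepsilon\int_b^t|\nu|$, so that

$$t\mapsto(t-b)^{-\varepsilon}\int_b^t|\nu|\quad\text{is nondecreasing for }t>b.\tag{5.5}$$

Taking $b$ to be the left endpoint proves (5.3).

Move the origin to an interior Lebesgue point of $\nu$, and let $R$ be its distance from the ends of $J$. For $0<\rho\le R$ let $\mathcal M(\rho)$ be the mean of $|\nu|$ over $[-\rho,\rho]$. Adding the inequalities (5.4) for $b=\rho$ and $b=-\rho$ gives

$$|\nu(t)|\ge\varepsilon\mathcal M(\rho)\quad\text{for a.e. }|t|<\rho.\tag{5.6}$$

For a.e. $t\in(0,\rho/2)$ we then have

$$\tfrac12\varepsilon^2\mathcal M(\rho)\le\Phi_\rho(t)/\rho\le4\mathcal M(\rho).\tag{5.7}$$

The lower bound comes from (5.4) and (5.6). For the upper bound, average $\Phi_\rho(t)\le\Phi_\rho(s)\le2\rho|\nu(s)|$ over $s\in(-\rho,0)$. Finally, the vector $e(\rho)=w_\rho(0)/\rho$ lies in the unit ball, and for $t>0$

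$$\big|\langle\nu(t),e(\rho)\rangle-\Phi_\rho(t)/\rho\big|\le(t/\rho)\,|\nu(t)|.\tag{5.8}$$

*Step 3: counting the scales at which $\mathcal M$ doubles.* Suppose $|\nu(0)|>2^N\mathcal M(R)$. The function $\mathcal M$ is continuous and tends to $|\nu(0)|$ as $\rho\downarrow0$. So there are $R>\rho_1>\dots>\rho_N>0$ with

$$\mathcal M_i:=\mathcal M(\rho_i)=2^i\mathcal M(R).$$

Since $\rho\mathcal M(\rho)$ is nondecreasing, $\rho_l/\rho_i\le2^{i-l}$ for $l>i$.

Define $\theta\in(0,1/8)$ by $\theta^\varepsilon=\varepsilon^2/8$. By (5.5) with $b=0$, the mean of $|\nu|$ over $(0,\theta\rho_i)$ is at most $2\theta^{\varepsilon-1}\mathcal M_i$. Choose $t_i\in(0,\theta\rho_i)$ with

$$|\nu(t_i)|\le\frac{\varepsilon^2}{4\theta}\mathcal M_i,$$

avoiding the exceptional null sets in (5.6) and (5.7) for $\rho_1,\dots,\rho_N$. Put $\xi_i=\nu(t_i)/|\nu(t_i)|$ and $e_i=e(\rho_i)$.

By (5.7) and (5.8), $\langle\nu(t_i),e_i\rangle\ge\varepsilon^2\mathcal M_i/4$, and so $\langle\xi_i,e_i\rangle\ge\theta$. For $l>i$, (5.6)–(5.8) give

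$$|\langle\xi_l,e_i\rangle|\le\frac{4\mathcal M_i}{\varepsilon\mathcal M_l}+\frac{\rho_l}{\rho_i}\le\frac5\varepsilon\,2^{i-l}.$$

Lemma 5.3 yields $N\le c(\varepsilon)(r+1)$. Therefore $|\nu(0)|\le2^{c(\varepsilon)(r+1)+1}\mathcal M(R)$. Since $\mathcal M(R)\le\Lambda/R$, this proves (5.2). $\square$

## 6 Proofs of Theorems 3.1, 3.2 and 4.1

### Proof of Theorem 3.1

**(A).** For $b\in[S,T]$, let $z_b$ be a $k$-Lipschitz selection of $A$ with $z_b(b)=\bar y(b)$, and put $w_b=z_b-\bar y$. By convexity of $A(t)$, $\varphi w_b$ is an admissible variation for every test function $\varphi$ with values in $[0,1]$. So (2.3) gives, in the sense of distributions,

$$\frac d{dt}\langle\nu,w_b\rangle\le\langle\nu,\dot w_b\rangle\le k|\nu|-\langle\nu,F(t,\bar x,\bar u)\rangle.\tag{6.1}$$

By Lemma 5.2, (5.1) holds with $\omega=1+|\bar u|$ and $P=K_0(1+\|p\|_\infty)$. Hence $\nu$ and $q$ are locally bounded.

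Comparing $\bar u(t)$ in (2.2) with the element of least norm of $U(t)$ gives

$$|\bar u|^\beta\le K(1+|q|)(1+|\bar u|).$$

As $\beta>1$, $\bar u$ is bounded wherever $q$ is.

**(B).** *Step 1: thickening the constraint.* Let $\mathcal J$ denote the cost of $(\mathcal P)$. Put

$$A_i(t)=A(t)+i^{-1}\mathbb B,\qquad\chi(v)=\sqrt{1+|v|^2}-1.$$

Each $A_i$ is convex-valued and $k$-Lipschitz, and $\chi$ is convex and $1$-Lipschitz.

Minimize $\mathcal J+\int\chi(u-\bar u)\,dt$ subject to the dynamics, the control constraint, $x(S)=\bar x(S)$, $(t,x(t))\in\Omega$ and $h(t,x(t))\in A_i(t)$. The direct method gives a solution $(x_i,u_i)$: bounded cost implies a bound on $u$ in $L^\beta$, the dynamics are affine in $u$, and the cost is convex in $u$.

Along a subsequence, $x_i$ converges uniformly and $u_i$ converges weakly in $L^\beta$, and the limit is a process of $(\mathcal P)$. Minimality of $(\bar x,\bar u)$ and lower semicontinuity give

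$$\mathcal J(\bar x,\bar u)\le\liminf\mathcal J(x_i,u_i)\le\limsup\Big[\mathcal J(x_i,u_i)+\int\chi(u_i-\bar u)\,dt\Big]\le\mathcal J(\bar x,\bar u).$$

So $\int\chi(u_i-\bar u)\,dt\to0$. Along a further subsequence, $u_i\to\bar u$ a.e. and in $L^1$, and $x_i\to\bar x$ uniformly. The costs converge, so Scheffé's lemma gives $L(\cdot,x_i,u_i)\to L(\cdot,\bar x,\bar u)$ in $L^1$. Hence the functions $|u_i|^\beta$ are equi-integrable, and $\nabla_xL(\cdot,x_i,u_i)$ converges in $L^1$ as well. For large $i$, the restriction to $\Omega$ is inactive.

*Step 2: multipliers for the thickened problems.* Write $y_i=h(\cdot,x_i)$. The state constraint reads $\operatorname{dist}(h(t,x),A(t))-1/i\le0$. Near its zero set, this function has an $x$-gradient that is continuous in $(t,x)$. At active times the gradient is $h_x^T\eta_i(t)$, where $\eta_i(t)$ is the outward unit normal to $A_i(t)$ at $y_i(t)$.

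We apply the state constrained Maximum Principle [20, Theorem 9.3.1], with the running cost as an extra state. It supplies $\lambda_i\in\{0,1\}$, an arc $\tilde p_i\in W^{1,1}$ and a measure $\mu_i\ge0$ supported on the active times, not all zero, with the following properties. For

$$q_i(t)=\tilde p_i(t)+\int_{[S,t)}h_x^T\eta_i\,d\mu_i$$

we have

- $-\dot{\tilde p}_i=\nabla_x[\langle q_i,f+Gu_i\rangle-\lambda_iL]$ a.e.;
- $u_i(t)$ maximizes $v\mapsto\langle q_i,Gv\rangle-\lambda_i\big(L(t,x_i,v)+\chi(v-\bar u)\big)$ over $U(t)$ a.e.;
- $\tilde p_i(T)+\int_{[S,T]}h_x^T\eta_i\,d\mu_i=-\lambda_i\nabla g(x_i(T))$.

Define

$$\nu_i(t)=-\int_{[t,T]}\eta_i\,d\mu_i,\qquad p_i=q_i-h_x^T\nu_i.$$

The measure terms cancel in $dp_i$. Thus $p_i$ is absolutely continuous, and

$$-\dot p_i=\nabla_x\mathcal H_{\lambda_i}(t,x_i,p_i,\nu_i,u_i),\qquad-p_i(T)=\lambda_i\nabla g(x_i(T)).\tag{6.2}$$

Since $\chi$ is $1$-Lipschitz, Lemma 5.2 applies along $(x_i,u_i)$.

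*Step 3: uniform bounds.* Put $\omega_i=1+|u_i|$. For $b\in[S,T]$ let $w_b=z_b-y_i$, where $z_b$ is a $k$-Lipschitz selection of $A_i$ through $y_i(b)$. On $(T,T+1]$ extend $\nu_i$ by $0$, $\omega_i$ by $1$ and $w_b$ by a constant. For $b>T$ put $w_b=w_T$.

We have $d\nu_i=\eta_i\,d\mu_i$, and $\langle\eta_i,w_b\rangle\le0$ on the support of $\mu_i$. As in (6.1), it follows that

$$\frac d{dt}\langle\nu_i,w_b\rangle\le\omega_i\big(K_0(\lambda_i+|p_i|)-\varepsilon_0|\nu_i|\big)\mathbf 1_{[S,T]}\quad\text{on }(S,T+1).\tag{6.3}$$

The function $\langle\nu_i,w_b\rangle$ tends to zero at $b$ and vanishes beyond $T$. Therefore

$$\varepsilon_0\int_b^T\omega_i|\nu_i|\,dt\le K_0\int_b^T\omega_i(\lambda_i+|p_i|)\,dt.\tag{6.4}$$

By (6.2), $|\dot p_i|\le K\omega_i(|p_i|+|\nu_i|)+\lambda_iM(1+|u_i|^\beta)$. Together with (6.4), this gives

$$|p_i(b)|\le K\lambda_i+K\int_b^T\omega_i|p_i|\,dt.$$

Gronwall's lemma and (6.4) now yield, with $K$ independent of $i$,

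$$\|p_i\|_\infty+\int_S^T\omega_i|\nu_i|\,dt\le K\lambda_i.$$

If $\lambda_i=0$, then $p_i=0$ and $\nu_i=0$ a.e. The constraint is inactive at $S$, so $\mu_i=0$, and then $\tilde p_i=0$. This contradicts nontriviality. Hence $\lambda_i=1$.

By (6.3), Lemma 5.4 applies on $[S,T+1]$ with constants independent of $i$. By (5.2), the $\nu_i$ are uniformly bounded on each $[S',T]$ with $S'>S$. By (5.3), $\int_S^t\omega_i|\nu_i|\to0$ as $t\downarrow S$, uniformly in $i$. So the functions $\omega_i\nu_i$, and with them the $\dot p_i$, are equi-integrable.

*Step 4: passage to the limit.* Along a subsequence, $p_i\to p$ uniformly and $\nu_i\to\nu$ weakly$^*$ in each $L^\infty(S',T)$. Since $u_i\to\bar u$ in $L^1$, we have $\int_{S'}^T(1+|\bar u|)|\nu|\,dt\le K$ for every $S'>S$. Thus $(1+|\bar u|)\nu\in L^1$.

In (6.2), $\nu_i$ appears linearly, with coefficients converging in $L^1$. So (2.1) holds, $p\in W^{1,1}$, and $-p(T)=\nabla g(\bar x(T))$.

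For the same reason we may pass to the limit in the maximum condition, tested with a bounded measurable selection of $U$ and integrated over a measurable subset of $[S',T]$. Taking as selections the projections of rational points onto $U(t)$, we obtain, for a.e. $t$ and all $v\in U(t)$,

$$\mathcal H_1(t,\bar x,p,\nu,\bar u)\ge\mathcal H_1(t,\bar x,p,\nu,v)-\chi(v-\bar u).$$

Replace $v$ by $\bar u+\theta(v-\bar u)$, use concavity of $\mathcal H_1$ in the control, divide by $\theta$ and let $\theta\downarrow0$. The term with $\chi$ is $O(\theta^2)$, so (2.2) follows.

Let $w$ be an admissible variation that vanishes near $S$. Choose a Lipschitz $\varphi\ge0$ that vanishes near $S$ and equals $1$ on the support of $w$. Put $w_i=\varphi(\bar y+w-y_i)$. Since $\bar y+w$ is a selection of $A_i$, Fubini's theorem gives

$$\int_S^T\langle\nu_i,\dot w_i\rangle\,dt=-\int\langle\eta_i,w_i\rangle\,d\mu_i\ge0.$$

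As $\dot w_i\to\dot w$ in $L^1$, we conclude that $\int\langle\nu,\dot w\rangle\,dt\ge0$.

If $w$ satisfies only $w(S)=0$, put $\tau(t)=\int_S^t(1+|\bar u|)$ and multiply $w$ by $\min\{1,(j\tau-1)^+\}$. Since $|w|\le K\tau$, the derivatives of these products are bounded by $3K(1+|\bar u|)$. Let $j\to\infty$ and use dominated convergence. Finally, $\bar u$ is bounded on $[S',T]$ as in (A).

**(C).** Convexity and (H2) give $|\nabla_uL|\le K(1+|u|^{\beta-1})$. If $w$ is as in (2.3), then $\bar x+\theta w$ is feasible for small $\theta>0$, and we may differentiate its cost at $\theta=0$. This gives

$$\int_S^T\big(\langle\nabla_uL,\dot w\rangle+\langle\nabla_xL,w\rangle\big)dt\ge0.$$

Definition 2.1 is therefore satisfied with $p(t)=\int_S^t\nabla_xL$ and $\nu=\nabla_uL-p$. $\square$

### Proof of Theorem 3.2

We use Campanato's criterion [5]: if $0<\alpha\le1$ and $\int_I|v-v_I|^2\le K|I|^{1+2\alpha}$ for all intervals $I\subset J$, then $v$ agrees a.e. with a function that is Hölder continuous on $J$ with index $\alpha$.

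By (2.2) and (H5), $\bar u$ is bounded on $J$. So $\bar x$ and $p$ are Lipschitz there. Fix a closed interval $I\subset J$ and write $\upsilon=\dot{\bar y}$.

We build a comparison arc by midpoint subdivision, a device also used for almost convex sets in [14]. Start from the chord of $\bar y$ over $I$. Using (H6), move its midpoint into the corresponding set $A(t)$, and repeat on each half. At stage $j\ge0$ the slopes change by at most $2k_12^{-j}|I|$. The limit is a selection $z$ of $A$ that equals $\bar y$ at the ends of $I$ and satisfies $|\dot z-\upsilon_I|\le4k_1|I|$.

Use $z-\bar y$, extended by zero, in (2.3). This gives

$$\int_I\langle\nu-\nu_I,\upsilon-\upsilon_I\rangle\,dt\le4k_1|I|\int_I|\nu-\nu_I|\,dt.\tag{6.5}$$

Let $B(t)=(h_xG)(t,\bar x(t))$. By (2.2), the bounded function

$$e=G^Tp+B^T\nu-\nabla_uL(t,\bar x,\bar u)$$

is normal to $U(t)$ at $\bar u(t)$. Write $\Delta$ for the increment from $s$ to $t$, where $s,t\in I$. Lipschitz continuity of $U$ gives $\langle\Delta e,\Delta\bar u\rangle\ge-K|I|$, as in [19, Lemma 5.1]. Moreover $\Delta\upsilon=B(t)\Delta\bar u+O(|I|)$, and

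$$B(t)^T\Delta\nu=\Delta e+\nabla_uL(t,\bar x(t),\bar u(t))-\nabla_uL(t,\bar x(t),\bar u(s))+O(|I|).\tag{6.6}$$

Taking the inner product of (6.6) with $\Delta\bar u$, we find

$$\sigma|\Delta\bar u|^2\le\langle\Delta\nu,\Delta\upsilon\rangle-\langle\Delta e,\Delta\bar u\rangle+K|I|\big(|\Delta\bar u|+|\Delta\nu|\big).$$

Let $X$ and $Z$ be the root mean squares of $\Delta\bar u$ and $\Delta\nu$ over $I\times I$. The mean of $\langle\Delta\nu,\Delta\upsilon\rangle$ is $2/|I|$ times the left side of (6.5). Hence

$$\sigma X^2\le K|I|(X+Z)+K|I|.$$

Since $X$ and $Z$ are bounded, $X^2\le K|I|$, which proves (i).

In case (ii) we have $e=0$, so the last term is absent, and (6.6) gives $Z\le K(X+|I|)$. It follows that $X+Z\le K|I|$. $\square$

**Remark 6.1** The proof of (i) applies to the normal extremals of [19] under hypotheses (H1)–(H4) of that paper. There $A=(-\infty,0]^r$, and $\nu_j=\mu_j([S,\cdot))$ is bounded on $[S,T]$. By [19, Lemma 5.2] and an integration by parts, $\bar u$ is bounded and $\bar x$ and $p=q-h_x^T\nu$ are Lipschitz. The only smoothness the proof then uses is local Lipschitz dependence of $f$, $G$, $\nabla h$ and $\nabla_uL$ on $(t,x)$. So these controls are Hölder continuous with index $1/2$ on $[S,T]$, for any number of state constraints and without any independence hypothesis.

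### Proof of Theorem 4.1

Write $u=\dot{\bar x}$. In this proof $c$ denotes absolute constants. By minimality and convexity, $\int\langle u,\dot w\rangle\,dt\ge0$ whenever $w\in W_0^{1,2}$ and $\bar x+w$ is a selection of $A$.

*Step 1: mean oscillation.* Let $I=[a,b]$, and let $z_a,z_b$ be $k$-Lipschitz selections through $\bar x(a)$ and $\bar x(b)$. The arc

$$z(t)=\frac{(b-t)z_a(t)+(t-a)z_b(t)}{b-a}$$

is feasible on $I$, agrees with $\bar x$ at $a$ and $b$, and satisfies $|\dot z-u_I|\le2k$. By minimality,

$$\int_I|u-u_I|^2dt\le\int_I|\dot z-u_I|^2dt\le4k^2|I|.\tag{6.7}$$

In particular, $|u_{I'}-u_I|\le2k(|I|/|I'|)^{1/2}$ for $I'\subset I$.

*Step 2: two almost opposite variations.* On $I^*=[a+|I|/8,\ b-|I|/8]$ define

$$e^+(t)=\frac{z_b(t)-\bar x(t)}{b-t},\qquad e^-(t)=\frac{z_a(t)-\bar x(t)}{t-a}.$$

The functions $z_b-\bar x-(b-t)u_I$ and $z_a-\bar x+(t-a)u_I$ each vanish at one end of $I$. By (6.7), their derivatives have $L^2(I)$ norm at most $3k|I|^{1/2}$. Hence

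$$|e^\pm\mp u_I|\le ck\ \text{ on }I^*,\qquad\|\dot e^\pm\|_{L^2(I^*)}\le ck|I|^{-1/2}.\tag{6.8}$$

Let $Q\subset I^*$ be an interval and $t_0\in Q$. Let $W,W'\subset Q$ be nonoverlapping intervals of length at least $|Q|/8$, with $W$ to the left of $W'$. Let $\varphi$ rise linearly from $0$ to $1$ on $W$, fall linearly to $0$ on $W'$, and be locally constant elsewhere.

For $e=e^\pm$, a small positive multiple of $\varphi e$ is a feasible variation. Therefore

$$0\le\langle u_W-u_{W'},e(t_0)\rangle+\int_Q\Big\langle u-u_Q,\frac d{dt}\big[\varphi\,(e-e(t_0))\big]\Big\rangle dt.$$

The derivative in the integral has $L^2$ norm at most $9\|\dot e\|_{L^2(I^*)}$. By (6.7) and (6.8),

$$\langle u_W-u_{W'},e^\pm(t_0)\rangle\ge-ck^2\big(|Q|/|I|\big)^{1/2}.\tag{6.9}$$

*Step 3: almost orthogonality across scales.* Place the origin at an interior Lebesgue point of $u$, at distance $d$ from the nearer end-time. Put

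$$\rho_j=2^{-j}d,\quad I_j=[-\rho_j,\rho_j],\quad W_j=[\rho_{j+2},\rho_{j+1}],\quad\pi_j=u_{W_j},\quad\pi_j'=u_{-W_j}.$$

Then $\pi_j\to u(0)$. Let $\zeta_j^\pm$ be the values at $0$ of the fields $e^\pm$ belonging to $I_j$.

Fix $j<N$ and consider the vectors

$$\pi'_l-\pi'_{l+1}\ \ (j\le l<N),\qquad\pi'_N-\pi_N,\qquad\pi_{l+1}-\pi_l\ \ (j\le l<N).$$

Apply (6.9) with $I=I_j$ and $Q=I_{l+1}$, taking $l=N$ for the middle vector. The inner product of each vector with either of $\zeta_j^\pm$ is at least $-ck^22^{(j-l)/2}$. So the negative parts of all these inner products add up to at most $ck^2$.

On the other hand, their sum telescopes to $\langle\pi'_j-\pi_j,\zeta_j^++\zeta_j^-\rangle$, which is at most $ck^2$ by (6.7) and (6.8). So the sum of their absolute values is at most $ck^2$.

Let $N\to\infty$ and write $\zeta_j=\zeta_j^+$. For a suitable $\kappa=ck$ we have shown that, for all $j$,

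$$|\pi_{j+1}-\pi_j|\le\kappa,\qquad|\zeta_j-\pi_j|\le\kappa,\qquad\sum_{l\ge j}|\langle\pi_{l+1}-\pi_l,\zeta_j\rangle|\le\kappa^2.\tag{6.10}$$

*Step 4: counting.* Let $j_0=0$. Let $j_i$ be the first index after $j_{i-1}$, if there is one, with $|\pi_{j_i}-\pi_{j_{i-1}}|\ge4\kappa$. Put

$$D_i=\pi_{j_i}-\pi_{j_{i-1}},\qquad E_i=\zeta_{j_i}-\zeta_{j_{i-1}}.$$

By (6.10),

$$|D_i|\le5\kappa,\qquad|E_i|\le7\kappa,\qquad\langle D_i,E_i\rangle\ge8\kappa^2,\qquad\sum_{l>i}|\langle D_l,E_i\rangle|\le2\kappa^2.$$

Lemma 5.3, applied to $D_i/(5\kappa)$ and $E_i/(7\kappa)$, shows that there are at most $cr$ such indices.

Take $j=j_i$ and $l\ge j$, with $l\le j_{i+1}$ if $j_{i+1}$ exists. Then $|\pi_l-\pi_j|\le5\kappa$, and

$$|\pi_l|^2-|\pi_j|^2=2\langle\pi_l-\pi_j,\zeta_j\rangle+2\langle\pi_l-\pi_j,\pi_j-\zeta_j\rangle+|\pi_l-\pi_j|^2\le37\kappa^2.$$

Summing over the blocks and letting $l\to\infty$, we obtain

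$$|u(0)|^2\le|\pi_0|^2+crk^2.\tag{6.11}$$

*Step 5: approach to an end-time.* By symmetry, suppose that $S$ is the nearer end-time. Put

$$\ell_j=2^{-j}(T-S),\qquad\hat I_j=[S,S+\ell_j],\qquad\hat W_j=[S+\ell_{j+2},S+\ell_{j+1}],\qquad\hat\pi_j=u_{\hat W_j}.$$

Apply (6.9), with both signs, to $I=\hat I_j$ and $Q=\hat W_{j+1}\cup\hat W_j$. In view of (6.7) and (6.8), this gives $|\langle\hat\pi_{j+1}-\hat\pi_j,\hat\pi_j\rangle|\le ck^2$. Since also $|\hat\pi_{j+1}-\hat\pi_j|\le ck$,

$$|\hat\pi_j|^2\le|\hat\pi_0|^2+cjk^2.\tag{6.12}$$

Choose $j$ with $\ell_{j+1}<2d\le\ell_j$, so that $j\le\log_2((T-S)/d)$. By (6.7), $|\pi_0-\hat\pi_j|\le ck$ and $|\hat\pi_0-u_{[S,T]}|\le ck$. Combining these bounds with (6.11) and (6.12) proves the theorem. $\square$

For the boundedness of optimal controls with a fixed constraint set, under growth conditions weaker than (H2), see [6]. We have not addressed such growth conditions here, nor normality under general endpoint constraints outside case (C) of Theorem 3.1.

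## References

[1] A.V. Arutyunov, D.Yu. Karamzin and F.L. Pereira. The maximum principle for optimal control problems with state constraints by R.V. Gamkrelidze: revisited. *J. Optim. Theory Appl.*, 149:474–493, 2011.

[2] V. Basco. Control problems on infinite horizon subject to time-dependent pure state constraints. arXiv:2310.15771, 2023.

[3] P. Bettiol and H. Frankowska. Normality of the maximum principle for nonconvex constrained Bolza problems. *J. Differential Equations*, 243:256–269, 2007.

[4] P. Bettiol and H. Frankowska. Hölder continuity of adjoint states and optimal controls for state constrained problems. *Appl. Math. Optim.*, 57:125–147, 2008.

[5] S. Campanato. Proprietà di hölderianità di alcune classi di funzioni. *Ann. Scuola Norm. Sup. Pisa*, 17:175–188, 1963.

[6] P. Cannarsa, H. Frankowska and E.M. Marchini. On Bolza optimal control problems with constraints. *Discrete Contin. Dyn. Syst. Ser. B*, 11:629–653, 2009.

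[7] G. Dal Maso and H. Frankowska. Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton–Jacobi equations. *Appl. Math. Optim.*, 48:39–66, 2003.

[8] H. Frankowska. Regularity of minimizers and of adjoint states in optimal control under state constraints. *J. Convex Anal.*, 13:299–328, 2006.

[9] H. Frankowska and D. Tonon. Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints. *J. Convex Anal.*, 20, 2013.

[10] G.N. Galbraith and R.B. Vinter. Lipschitz continuity of optimal controls for state constrained problems. *SIAM J. Control Optim.*, 42:1727–1744, 2003.

[11] W.W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17:321–338, 1979.

[12] N. Khalil and S.O. Lopes. Normality of necessary optimality conditions for calculus of variations problems with state constraints. arXiv:1810.08529, 2018.

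[13] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York, 1980.

[14] A. Lytchak. Almost convex subsets. *Geom. Dedicata*, 115:201–218, 2005.

[15] K. Malanowski. On the regularity of solutions to optimal control problems for systems linear with respect to control variable. *Arch. Auto. i Telemekh.*, 23:227–241, 1978.

[16] J.J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26:347–374, 1977.

[17] F. Rampazzo and R.B. Vinter. A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control. *IMA J. Math. Control Inform.*, 16:335–351, 1999.

[18] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, 26, 2013.

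[19] I.A. Shvartsman and R.B. Vinter. Regularity properties of optimal controls for problems with time-varying state and control constraints. *Nonlinear Anal.*, 65:448–474, 2006.

[20] R.B. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.
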